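\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Short Proof for Bertrand Menu Competition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two identical firms with constant returns compete for a continuum of workers. Each firm may ration its job offers, but its wages must be non-decreasing in productivity. Kojima and Pakzad-Hurson showed that the pure-strategy subgame perfect equilibria of this game yield exactly the allocations in which almost every worker is hired and paid her productivity. We give a short, direct proof. In equilibrium both firms must pay the lower envelope of their two wage schedules. That envelope is itself monotone, so either firm can outbid it for the whole market, and Bertrand's argument applies.
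\end{abstract}

\section{Introduction}

The argument that goes back to \citet{Bertrand} is brief: a firm that slightly improves on the going price takes the whole market, so each firm earns at least the profit of the industry, and that profit must be zero. When firms post menus, the conclusion needs more care. \citet{LevyVeiga}, for example, give conditions for zero profit in screening markets, along with examples in which equilibrium profit is positive.

This paper concerns the menu game of \citet{KPH}, in which a firm may not offer a worker less than it offers to a weakly less productive one. They motivate the constraint by equal pay laws and by the incentives of workers to hide their skills. It obstructs Bertrand's argument because it binds only within a firm. Since firms choose whom to approach, wages across the market need not be monotone in productivity, or even a function of it, and then no single firm is allowed to replicate them.

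The main theorem of \citet{KPH} is that, with two firms and pure strategies, the equilibrium allocations are nevertheless exactly those with full employment at wages equal to productivity, up to null sets. Their proof, the only earlier one we know of, passes through the core of a cooperative game. It constructs blocking coalitions in six cases. Two of these rest on the fact that a set of positive measure nearly fills some interval, and another on a covering argument. The blocks are then turned into strategic deviations by adapting proofs from \citet{GKP}.

We prove the same theorem by showing that the obstruction does not arise in equilibrium. Extend each firm's offers to a monotone schedule on all productivities, and take the pointwise minimum of the two schedules. Paying just above this minimum is enough for either firm to keep its own workers, so both firms must in fact pay the minimum. Market wages therefore follow one monotone schedule, which either firm can outbid. The proof consists of three applications of a single inequality. It needs no cooperative game and no division into cases.

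Several ingredients come from earlier work. The inequality is a form of Bertrand's outbidding argument, and \citet[Remark 2]{GKP} use such a deviation, a small raise for the rival's entire workforce, to show that two firms earn equal profits. \citet{KPH} already extend a wage schedule by its running supremum and withhold offers that would be declined, and the equilibrium we use for the easy direction is theirs. What we add is the lower envelope step, which replaces their case analysis.

Section~\ref{sec:model} states the theorem and Section~\ref{sec:proof} proves it in full. Section~\ref{sec:discussion} comments on the assumptions. The Appendix, which is not needed for the theorem, treats more than two firms.

\section{Model and Result}\label{sec:model}

The model is that of \citet{KPH}. A worker is a point $(v,\ell)\in[0,1]^2$, with productivity $v$ and index $\ell$. Workers are distributed according to a product probability measure $\mu$. Productivity has a density $f$ that is bounded and bounded away from zero, and the index has a continuous distribution function $G$.

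Firms $1$ and $2$ move first and simultaneously; we write $-i$ for the rival of firm $i$. Firm $i$ chooses a measurable set $\mathcal S_i$ of workers and a measurable wage offer $o_i:\mathcal S_i\to[0,\infty)$, subject to \emph{monotonicity}:
\[
o_i(v,\ell)\ge o_i(v',\ell')\qquad\text{whenever }(v,\ell),(v',\ell')\in\mathcal S_i\text{ and }v\ge v'.
\]
For notational convenience, set $o_i=0$ outside $\mathcal S_i$. Each worker then accepts at most one of her offers. Her payoff is the accepted wage, or zero if she accepts none. Let $S_i\subseteq\mathcal S_i$ be the set of workers who join firm $i$. The firm's payoff is
\[
\pi_i:=\int_{S_i}\big[v-o_i(v,\ell)\big]\,d\mu
\]
if $S_i$ is measurable, and $\pi_i:=-1$ otherwise. An \emph{equilibrium} is a subgame perfect Nash equilibrium in pure strategies. In particular, workers choose optimally whatever offers they receive, although they may break ties arbitrarily.

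An \emph{allocation} consists of measurable hiring densities $f_1,f_2\ge0$ with $f_1+f_2\le f$, and measurable wages $w_1,w_2\ge 0$, with $w_i(v)=0$ wherever $f_i(v)=0$. In the allocation induced by a strategy profile, $f_i(v)/f(v)$ is the share of workers of productivity $v$ who join firm $i$, and $w_i(v)$ is their common wage when that share is positive. As usual with densities, allocations that agree for almost all $v$ are identified.

A \emph{Bertrand allocation} is one in which, for almost all $v$, we have $f_1(v)+f_2(v)=f(v)$ and each firm $i$ with $f_i(v)>0$ pays $w_i(v)=v$. By Fubini's theorem, an induced allocation is Bertrand exactly when $\mu$-almost every worker is employed and paid her productivity.

\begin{theorem}[\citealp{KPH}]\label{thm:main}
The allocations induced by equilibria are exactly the Bertrand allocations.
\end{theorem}

\section{Proof}\label{sec:proof}

We begin with the easy direction. Given a Bertrand allocation, let both firms offer every worker her productivity. Let each worker always accept her highest offer, breaking a tie between the firms in favor of firm $1$ if $G(\ell)\le f_1(v)/f(v)$ and in favor of firm $2$ otherwise. Since $G(\ell)$ is uniform on $[0,1]$ and independent of $v$, this profile induces the given allocation, and both firms earn zero. A deviating firm can hire a worker only by paying her at least $v$, so it earns at most zero. The profile is therefore an equilibrium.

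For the other direction, fix an equilibrium. A firm can earn zero by making no offers, so $\pi_i\ge0$. Hence $S_i$ is measurable and $\pi_i$ is finite. All the deviations we need have the following form.

\begin{lemma}\label{lem:outbid}
Let $T$ be a measurable set of workers and let $z:[0,1]\to[0,\infty]$ be non-decreasing. If $o_{-i}(v,\ell)\le z(v)<\infty$ for all $(v,\ell)\in T$, then
\begin{equation}\label{eq:outbid}
\pi_i\ \ge\ \int_T\big[v-z(v)\big]\,d\mu .
\end{equation}
\end{lemma}

\begin{proof}
For $\varepsilon>0$, let firm $i$ offer $z(v)+\varepsilon$ to the workers in $T$ and make no other offers. These offers are measurable and monotone. Every worker in $T$ strictly prefers hers to the rival's offer and to unemployment, so the firm hires exactly $T$. The deviation is not profitable, so $\pi_i\ge\int_T[v-z(v)]\,d\mu-\varepsilon\mu(T)$. Let $\varepsilon\downarrow0$.
\end{proof}

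The rest of the proof has two steps. The first shows that the firms pay according to the same monotone schedule, and the second applies Bertrand's argument to that schedule.

\subsection*{Step 1: A Common Wage Schedule}

Define non-decreasing functions from $[0,1]$ to $[0,\infty]$ by
\[
\bar o_i(v):=\sup\big\{o_i(v',\ell'):\ v'\le v,\ \ell'\in[0,1]\big\},
\qquad
w(v):=\min\big\{\bar o_1(v),\bar o_2(v)\big\}.
\]
We have $o_i(v,\ell)\le\bar o_i(v)$ for every worker. Equality holds on $\mathcal S_i$, because offers are monotone and non-negative.

\begin{proposition}\label{prop:common}
Almost every employed worker $(v,\ell)$ is paid $w(v)$.
\end{proposition}

\begin{proof}
Consider a worker in $S_i$. She chose firm $i$, so $o_{-i}\le o_i=\bar o_i$. Also $o_{-i}\le\bar o_{-i}$. Together these give
\[
o_{-i}\ \le\ w\ \le\ o_i\qquad\text{on }S_i .
\]
Lemma~\ref{lem:outbid} with $T=S_i$ and $z=w$ now yields
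\[
\int_{S_i}[v-o_i]\,d\mu\ =\ \pi_i\ \ge\ \int_{S_i}[v-w]\,d\mu .
\]
Since $w\le o_i$ on $S_i$ and $\pi_i$ is finite, $o_i=w$ almost everywhere on $S_i$.
\end{proof}

\subsection*{Step 2: Bertrand's Argument}

\begin{proposition}\label{prop:bertrand}
Almost every worker is employed and paid her productivity.
\end{proposition}

\begin{proof}
Let $u:=\max\{o_1,o_2\}$. Because workers choose optimally, $u$ is a worker's wage if she is employed, and is zero if she is not.

Let $E$ be the set of employed workers for whom $u=w$. By Proposition~\ref{prop:common}, it differs from $S_1\cup S_2$ by a null set. Lemma~\ref{lem:outbid} with $T=E$ and $z=w$ gives
\[
\pi_i\ \ge\ \int_E[v-u]\,d\mu\ =\ \pi_1+\pi_2\qquad\text{for }i=1,2 .
\]
Profits are non-negative, so $\pi_1=\pi_2=0$.

Next, for each rational $q\ge0$ let $T_q:=\{(v,\ell):u(v,\ell)\le q<v\}$. Lemma~\ref{lem:outbid} with $T=T_q$ and the constant schedule $z=q$ gives $0\ge\int_{T_q}[v-q]\,d\mu$, so $T_q$ is null. Every worker with $u<v$ lies in some $T_q$, and hence $u\ge v$ almost everywhere. In particular $u>0$ almost everywhere, so almost every worker is employed. It follows that $\int[v-u]\,d\mu=\pi_1+\pi_2=0$, which forces $u=v$ almost everywhere.
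\end{proof}

The equilibrium thus induces a Bertrand allocation, and Theorem~\ref{thm:main} is proved.

\section{Discussion}\label{sec:discussion}

The proof shows why monotonicity does not protect profits. Each firm's wish to keep its own workers as cheaply as possible turns monotonicity within firms into monotonicity across the market, and the constraint then no longer prevents outbidding. We close with three comments on what the argument uses.

\begin{itemize}
\item Steps 1 and 2 do not use the density $f$ or its bounds, except to know that $v>0$ almost everywhere. For any probability distribution of workers on $[0,1]^2$, including one with finitely many productivity levels, they show that in equilibrium almost every worker with $v>0$ is employed and paid $v$.

\item Each deviation in Lemma~\ref{lem:outbid} is addressed only to workers who strictly prefer to accept it. Thus tie-breaking plays no role, and the deviating firm's workforce is always measurable.

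\item Step 1 uses the fact that there are two firms, and that a firm may lower the wages of its own workers. Such wage cuts are not allowed in the cooperative game of \citet{KPH}. Their characterization of its core is a separate result, which we neither use nor reprove. They also remark that the theorem extends to more firms. The Appendix proves this for any finite number of firms, by a variant of the argument that cuts no wages.
\end{itemize}

\appendix
\section*{Appendix: More Than Two Firms}

Consider the same game with a finite number $n\ge2$ of firms, and replace $f_1+f_2$ by $\sum_i f_i$ in the definitions.

\begin{proposition}
Theorem~\ref{thm:main} holds with $n$ firms.
\end{proposition}

\begin{proof}
The easy direction is as before, with workers sorted among the firms by dividing the range of $G(\ell)$ into consecutive intervals of lengths $f_i(v)/f(v)$.

Conversely, fix an equilibrium and let $u:=\max_i o_i$. Again $\pi_i\ge0$ and $S_i$ is measurable. The proof of Lemma~\ref{lem:outbid} gives \eqref{eq:outbid} whenever $z:[0,1]\to\mathbb R$ is non-decreasing and $u\le z$ on the measurable set $T$. Let $U:=\{u<v\}$ and, for $\delta>0$, let $U_\delta:=\{u\le v-\delta\}$. With the convention $\sup\emptyset=0$, define
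\[
z_i(v):=\sup\big\{u(v',\ell'):(v',\ell')\in S_i\cap U,\ v'\le v\big\},
\qquad
D_i:=(U\setminus S_i)\cap\{u\le z_i\}.
\]
The function $z_i$ is non-decreasing, takes values in $[0,1]$, and equals $u$ on $S_i\cap U$.

We first show that $D_i$ is null. Let $z(v):=\min\{z_i(v),v-\delta\}$. Then $z=u$ on $S_i\cap U_\delta$, and $u\le z\le v-\delta$ on $D_i\cap U_\delta$. Therefore
\[
\int_{S_i\cap U_\delta}[v-u]\,d\mu+\delta\,\mu(D_i\cap U_\delta)
\ \le\ \pi_i\ \le\
\int_{S_i\cap U_\delta}[v-u]\,d\mu+\delta\,\mu(U\setminus U_\delta).
\]
The first inequality follows from \eqref{eq:outbid} with $T=(S_i\cup D_i)\cap U_\delta$. The second holds because $v-u<\delta$ on $U\setminus U_\delta$ and $v-u\le0$ outside $U$. Thus $\mu(D_i\cap U_\delta)\le\mu(U\setminus U_\delta)$. The sets $U_\delta$ increase to $U$ as $\delta\downarrow0$, so $\mu(D_i)=0$.

Now take $T=U\setminus\bigcup_j D_j$. A worker in $T$ has $u=z_j$ if she works for firm $j$, and $u>z_j$ if she does not. She must be employed, since otherwise $u=0$. Hence $u=\max_j z_j$ on $T$. Applying \eqref{eq:outbid} with $z=\max_j z_j$ gives, for every $i$,
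\[
\pi_i\ \ge\ R:=\int_U[v-u]\,d\mu\ \ge\ \sum_j\pi_j .
\]
So $R\ge nR$, which implies $R=0$. Thus $u\ge v$ almost everywhere, and almost every worker is employed. Finally $\int[v-u]\,d\mu=\sum_j\pi_j\ge0$, so $u=v$ almost everywhere.
\end{proof}

\end{document}
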